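\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\W}{\mathcal{W}}
\newcommand{\CM}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Transmission Depth, Weibull Mixtures, and Validation of Monotone Epidemic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Network epidemic models are often validated by adjusting the network until a simulated epidemic curve resembles the recorded one. What such a fit shows depends on which curves networks can produce. In this paper, we determine these curves for networks whose transmission routes have at most $K$ steps. We treat the mean-field susceptible-infected-susceptible (SIS) model, started from a state at which no infection level is decreasing, and the expected curve of the exact Markov model without healing. In both cases the closure of the set of curves, over all network sizes and all constant rates, is the set of mixtures of the Weibull curves $1-\exp(-wt^K)$. For the same models on an arbitrary network, with total infection rate at most $\lambda$ into each node, the curve up to time $T$ is exponentially close in $\lambda T$ to such a mixture with $K=\lceil\kappa\lambda T\rceil$, for any $\kappa>e$. The constant $e$ is optimal for the mean-field model. The representation carries over to discrete time with an explicit error for small step sizes, and it fails for the exact Markov model with healing. Finally, we give a formula for the best fit to data that any network of depth $K$ can achieve, and a lower bound on the share of infection beyond the $K$th generation. Neither requires knowledge of the network.
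\end{abstract}

\section{Introduction}

Spread processes over networks are usually described by a Markov chain with $2^n$ states, by its mean-field approximation \cite{vanmieghem}, or by a discretization of that approximation. These models have one parameter for each edge, whereas the data often consist of a single \textit{epidemic curve}, the infected fraction of the population as a function of time. In this work, we ask which curves the models can produce when the network is unknown. We concentrate on outbreaks that grow monotonically, such as those fed by a constant source and those in which infection or adoption is permanent.

In \cite{pare}, Par\'e {\em et al.} test a networked SIS model against Snow's record of the 1854 cholera outbreak \cite{snow} and against enrollment in a subsidy program of the United States Department of Agriculture (USDA). For the cholera data they simulate three candidate networks and compare the resulting curves with the recorded deaths. They take the agreement as support for the model. The best fit comes from a network that joins the households only to the contaminated pump, and they take this as support for Snow's explanation of the outbreak. This method raises two questions. Which data would no network have fitted? And what does a curve reveal about transmission beyond the source?

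Later work has shown that the network itself is hard to recover. In \cite{prasse}, Prasse and Van Mieghem find numerically that reconstruction is badly conditioned even when every node is observed, and in \cite{keliger}, Keliger and Horv\'ath prove a result of this kind for large dense networks. In \cite{dilauro}, Di Lauro {\em et al.} use population-level data to choose among a few families of random graphs. Some restrictions on the curve are also known. In \cite{young}, Young derives shape constraints for heterogeneous populations that mix at random. In \cite{fibich}, Fibich and Levin bound the adoption level of the Bass model over all networks with given total rates. Mixture representations are known in particular cases: Bemmaor writes the Bass curve as a mixture of shifted Gompertz curves \cite{bemmaor}, and Barbour and Reinert express large-population epidemic curves through the Laplace transform of a branching process limit \cite{barbour}. We know of no description of the full set of curves that networks can generate.

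We give such a description in terms of \textit{depth}, the largest number of successive transmissions that the network allows. It covers the mean-field SIS model with an initial state at which no infection level is decreasing, and the expected curve of the Markov model without healing. For both, the curves of networks of depth at most $K$, together with their limits, are exactly the functions
\[
g(t)=\int\big(1-e^{-wt^K}\big)\,\mu(dw),
\]
where $\mu$ is a probability measure. On a network with cycles, the first $K$ generations of infection have a curve of the same form. Thus a curve sets a lower bound on the number of generations, and this bound is the only obstacle to fitting it to any accuracy. Without a bound on the depth or on the rates, every continuous nondecreasing curve can be approximated.

Several ingredients have precedents. The link between $K$ exponential stages and the power $t^K$ is the multistage law of Armitage and Doll \cite{armitage}, and our realization of a given mixture uses their mechanism. Weibull mixtures and their nesting are studied by Jewell \cite{jewell}. For the absorption time of a Markov chain with $N$ transient states, the density divided by $t^{N-1}$ is nonincreasing \cite{ocinneide,yao}, and the coefficient of variation is at least $N^{-1/2}$ \cite{aldous}. These bounds weaken as the network grows, whereas ours depend only on its depth. The closest result to our Lemma~\ref{lem:poisson} is due to Friedgut, Kahn, and Shikhelman \cite{fks}. They show that if the minimal sets of an increasing family have at most $K$ elements, then its probability at density $p$, divided by $p^K$, is decreasing. In the Poisson setting we obtain sign conditions on derivatives of every order, and this is what makes an exact characterization possible.

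The remaining sections proceed as follows. Section~\ref{sec:mod} introduces the models and their generations. Section~\ref{sec:analysis} proves the characterization, extends it to networks with cycles and to discrete time, and shows that it fails for the Markov model with healing. Section~\ref{sec:id} turns it into tests on data. Section~\ref{sec:val} discusses the consequences for the two applications in \cite{pare}, and Section~\ref{sec:con} lists open problems.

\subsection{Notation}

A dot denotes a time derivative, $x^k$ is the state at discrete time $k$, and a superscript $[K]$ refers to the first $K$ generations. The vector of ones is $\1$, inequalities between vectors hold entrywise, and $a_+=\max(a,0)$. We write $\E$ for expectation and $\mathbb{I}\{\cdot\}$ for an indicator, and we set $e^{-\infty}=0$. For a function $y$ and a class of functions $\W$, we write $\dist_T(y,\W)=\inf_{g\in\W}\sup_{0<t\le T}|y(t)-g(t)|$.

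\section{SIS Models}\label{sec:mod}

A network has $n$ nodes, constant healing rates $\delta_i\ge0$, and a matrix $B=[\beta_{ij}]$ of constant infection rates $\beta_{ij}\ge0$. There is an edge from $j$ to $i$ when $\beta_{ij}>0$. We do not require $B$ to be symmetric or irreducible, and we put $\lambda=\max_i\sum_j\beta_{ij}$.

The \textit{mean-field model} is
\begin{equation}\label{eq:mf}
\dot x_i=f_i(x):=(1-x_i)\sum_{j=1}^n\beta_{ij}x_j-\delta_ix_i,\qquad x(0)=x^0\in[0,1]^n.
\end{equation}
Its solutions remain in $[0,1]^n$. The \textit{discrete-time model} of \cite{pare}, with step size $h>0$, is
\begin{equation}\label{eq:euler}
x^{k+1}=x^k+hf(x^k).
\end{equation}

\begin{assumption}\label{as:grow}
The initial state satisfies $f(x^0)\ge0$.
\end{assumption}

The assumption holds for every $x^0$ when there is no healing. It also holds when each node is either initially healthy or a \textit{source}, meaning that $x_i^0=1$ and $\delta_i=0$.

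In the \textit{Markov model}, each node has a state $X_i\in\{0,1\}$. It jumps to $1$ at rate $\sum_j\beta_{ij}X_j$ and to $0$ at rate $\delta_i$. The initial state may have any distribution, and we write $x_i(t)=\E X_i(t)$. We use the graphical construction \cite{harris}. Each edge $j\to i$ carries a Poisson process of \textit{contacts} of rate $\beta_{ij}$, and each node carries a Poisson process of \textit{healing marks} of rate $\delta_i$. These processes are independent of each other and of $X(0)$. A \textit{route} of length $k$ to $(i,t)$ consists of nodes $j_0,\dots,j_k=i$, with $j_0$ initially infected, and contacts $j_{l-1}\to j_l$ at times $0<u_1<\dots<u_k\le t$. Put $u_0=0$ and $u_{k+1}=t$. Then $X_i(t)=1$ exactly when there is a route on which no $j_l$ has a healing mark in $[u_l,u_{l+1}]$. When all $\delta_i=0$, we speak of the \textit{Markov SI model}.

Given weights $c_i\ge0$ with sum $1$, the epidemic curve of either continuous-time model is
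\[
y(t)=\sum_{i=1}^nc_ix_i(t).
\]
The weights may describe the whole population, one region, or one node.

\begin{definition}
A network has depth at most $K$ if it has no directed walk with $K+1$ edges, that is, if $B^{K+1}=0$.
\end{definition}

A source joined directly to households that do not interact gives a network of depth one. To cover networks with cycles, we separate the generations of infection. In the Markov SI model, let $x_i^{[K]}(t)$ be the probability that there is a route of length at most $K$ to $(i,t)$. In the mean-field model, let $x^{[0]}\equiv x^0$ and
\begin{equation}\label{eq:gen}
\dot x_i^{[K]}=\big(1-x_i^{[K]}\big)\big(Bx^{[K-1]}\big)_i-\delta_ix_i^{[K]},\qquad x^{[K]}(0)=x^0.
\end{equation}
In both cases $x^{[K]}(t)\in[0,1]^n$, and we call $y^{[K]}=\sum_ic_ix_i^{[K]}$ the \textit{$K$-generation curve}.

\begin{lemma}\label{lem:trunc}
For the mean-field model under Assumption~\ref{as:grow}, and for the Markov SI model, $x(t)$ is nondecreasing and
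\[
0\le x(t)-x^{[K]}(t)\le\frac{t^{K+1}}{(K+1)!}B^{K+1}\1\le\frac{(\lambda t)^{K+1}}{(K+1)!}\1 .
\]
In particular, $y=y^{[K]}$ if the depth is at most $K$.
\end{lemma}

\begin{proof}
In the mean-field model, $\dot x$ solves a linear equation whose matrix, the Jacobian of $f$, has nonnegative off-diagonal entries. Since $\dot x(0)\ge0$, we have $\dot x\ge0$ at all times. Hence $r^{[K]}=x-x^{[K]}$ satisfies $0\le r^{[0]}(t)\le tB\1$. Subtracting \eqref{eq:gen} from \eqref{eq:mf} gives
\[
\dot r_i^{[K]}=(1-x_i)\big(Br^{[K-1]}\big)_i-\Big(\big(Bx^{[K-1]}\big)_i+\delta_i\Big)r_i^{[K]} .
\]
By induction, $0\le r^{[K]}(t)\le\int_0^tBr^{[K-1]}(u)\,du$, and the bound follows.

In the Markov SI model, monotonicity and the lower bound are immediate. Suppose that the shortest route to $(i,t)$ has length greater than $K$. It repeats no node, so its last $K+1$ contacts lie on distinct edges, occur in increasing order, and end at $i$. The expected number of such sequences of contacts is at most $(B^{K+1}\1)_i\,t^{K+1}/(K+1)!$.
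\end{proof}

\section{Analysis}\label{sec:analysis}

\subsection{The Curves of Depth $K$}

\begin{definition}
For an integer $K\ge1$, let $\W_K$ be the set of functions
\begin{equation}\label{eq:W}
g(t)=\int_{[0,\infty]}\big(1-e^{-wt^K}\big)\,\mu(dw),\qquad t>0,
\end{equation}
where $\mu$ is a probability measure on $[0,\infty]$.
\end{definition}

Mass at $w=\infty$ represents initial infection, and mass at $w=0$ represents the part of the population that is never reached. The set $\W_K$ is convex. It is also sequentially compact under pointwise convergence, because the integrand is continuous in $w$ on the compact space $[0,\infty]$. If $g\in\W_K$, then $g$ is analytic and $g(t)/t^K$ is nonincreasing.

\begin{theorem}\label{thm:main}
Consider the mean-field model under Assumption~\ref{as:grow}, or the Markov SI model. For every network, every choice of weights, and every $K\ge1$, we have $y^{[K]}\in\W_K$. In particular, $y\in\W_K$ if the depth is at most $K$.
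\end{theorem}

The proof rests on three lemmas and on standard facts about completely monotone functions \cite[Chs.~1 and 3]{ssv}. A smooth function $\phi$ on $(0,\infty)$ is \textit{completely monotone} if $(-1)^m\phi^{(m)}\ge0$ for all $m\ge0$. By Bernstein's theorem, these are the finite-valued Laplace transforms of positive measures on $[0,\infty)$. They are closed under sums, products, and finite-valued mixtures. Moreover, $e^{-\Gamma}$ is completely monotone whenever $\Gamma\ge0$ has a completely monotone derivative.

Let $\CM_K$ be the set of functions of $t>0$ that are completely monotone in the variable $z=t^K$. These facts give the following properties.
\begin{enumerate}
\item[(P1)] $\CM_K$ is closed under sums, products, finite-valued mixtures, and the rescalings $\phi(t)\mapsto\phi(at)$ with $a>0$. It contains $t^{-b}$ for all $b\ge0$.
\item[(P2)] If $\Gamma\ge0$ and $t^{1-K}\dot\Gamma\in\CM_K$, then $e^{-\Gamma}\in\CM_K$. Taking $\Gamma=wt^k$ shows that $\CM_k\subset\CM_K$ for $1\le k\le K$.
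\item[(P3)] A function $g$ with values in $[0,1]$ lies in $\W_K$ if and only if $1-g\in\CM_K$. In that case $t^{1-K}\dot g\in\CM_K$.
\end{enumerate}

The first lemma reduces complete monotonicity to an identity for a single derivative.

\begin{lemma}\label{lem:boot}
Let $\mathcal F$ be a family of smooth nonnegative functions on $(0,\infty)$. Suppose that each $\phi\in\mathcal F$ has a representation
\begin{equation}\label{eq:boot}
-t^{1-K}\dot\phi(t)=\int\psi_\omega(t)\,\phi_\omega(t)\,\pi(d\omega),
\end{equation}
where $\pi$ is a positive measure, $\psi_\omega\in\CM_K$, and $\phi_\omega\in\mathcal F$. Then $\mathcal F\subset\CM_K$.
\end{lemma}

\begin{proof}
Regard all functions as functions of $z=t^K$, so that the left side of \eqref{eq:boot} is $-K\phi'(z)$. For $s>0$, put $\nabla_s\phi(z)=\phi(z)-\phi(z+s)$. Let $\mathcal M_m$ be the set of functions with $\nabla_{s_1}\cdots\nabla_{s_l}\phi\ge0$ for all $0\le l\le m$ and all $s_1,\dots,s_l>0$. This set contains the completely monotone functions and is closed under positive shifts and finite-valued mixtures. It is also closed under products, by induction on $m$ and the identity
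\[
\nabla_s(\phi\psi)=(\nabla_s\phi)\,\psi+\phi(\cdot+s)\,\nabla_s\psi .
\]

We have $\mathcal F\subset\mathcal M_0$. Suppose that $\mathcal F\subset\mathcal M_m$, and let $\phi\in\mathcal F$. By \eqref{eq:boot}, $-\phi'\in\mathcal M_m$. Hence $\nabla_s\phi=\int_0^s(-\phi')(\cdot+u)\,du$ lies in $\mathcal M_m$, and so $\phi\in\mathcal M_{m+1}$. Thus $\mathcal F\subset\mathcal M_m$ for every $m$. Dividing $\nabla_s^m\phi\ge0$ by $s^m$ and letting $s\to0$ completes the proof.
\end{proof}

The second lemma shows that passing through one mean-field node raises the index $K$ by at most one, whatever the healing rate.

\begin{lemma}\label{lem:node}
Let $\delta\ge0$. Let $\ell\ge0$ be smooth on $[0,\infty)$, with $\dot\ell(t)=t^{K-2}\chi(t)$ for some $\chi\in\CM_K$. If
\[
\dot\xi=(1-\xi)\ell-\delta\xi,\qquad\xi(0)\in[0,1],\qquad\dot\xi(0)\ge0,
\]
then $\xi\in\W_K$.
\end{lemma}

\begin{proof}
The solution stays in $[0,1]$. By (P1),
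\[
t^{1-K}\ell(t)=\ell(0)\,t^{1-K}+\int_0^1u^{K-2}\chi(ut)\,du
\]
lies in $\CM_K$. For $\sigma\in[0,1]$, define
\[
\Gamma_\sigma(t)=\int_{\sigma t}^t\big(\delta+\ell(u)\big)\,du=t\int_\sigma^1\big(\delta+\ell(ut)\big)\,du .
\]
Differentiating the last expression gives
\[
t^{1-K}\dot\Gamma_\sigma(t)=\int_\sigma^1\Big(\delta t^{1-K}+t^{1-K}\ell(ut)+u^{K-1}\chi(ut)\Big)du .
\]
Each term of the integrand lies in $\CM_K$, so $e^{-\Gamma_\sigma}\in\CM_K$ by (P2).

Next, $\ddot\xi=-(\delta+\ell)\dot\xi+(1-\xi)\dot\ell$. We solve this linear equation for $\dot\xi$ and write the variable of integration as $\sigma t$. This gives
\begin{equation}\label{eq:node}
t^{1-K}\dot\xi(t)=\dot\xi(0)\,t^{1-K}e^{-\Gamma_0(t)}+\int_0^1\sigma^{K-2}\chi(\sigma t)\,e^{-\Gamma_\sigma(t)}\big(1-\xi(\sigma t)\big)\,d\sigma .
\end{equation}
Let $\mathcal F$ consist of the constant $1$ and the functions $t\mapsto1-\xi(at)$ for $a>0$. The constant satisfies \eqref{eq:boot} with $\pi=0$. Evaluating \eqref{eq:node} at $at$ and multiplying by $a^K$ shows that the other members satisfy \eqref{eq:boot} as well. The claim follows from Lemma~\ref{lem:boot} and (P3).
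\end{proof}

In the Markov model, different routes share contacts and are therefore dependent. The third lemma allows any such dependence. We say that a finite set \textit{avoids} a family $\mathcal H$ of sets if it contains no member of $\mathcal H$ as a subset. We call $\mathcal H$ measurable if $\{(p_1,\dots,p_k):\{p_1,\dots,p_k\}\in\mathcal H\}$ is a Borel set for every $k$.

\begin{lemma}\label{lem:poisson}
Let $\nu$ be a finite measure without atoms on an interval $S$, and let $\eta_t$ be a Poisson process on $S$ with intensity $t\nu$. Let $\mathcal H$ be a measurable family of subsets of $S$, each with at most $K$ points. Then the probability $\phi_{\mathcal H}(t)$ that $\eta_t$ avoids $\mathcal H$ lies in $\CM_K$.
\end{lemma}

\begin{proof}
For a bounded measurable function $F$ of finite sets,
\[
\E F(\eta_t)=e^{-t\nu(S)}\sum_{m\ge0}\frac{t^m}{m!}\int F(\{p_1,\dots,p_m\})\,d\nu^m .
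\]
This function of $t$ is smooth, and termwise differentiation gives
\begin{equation}\label{eq:russo}
\frac{d}{dt}\E F(\eta_t)=\int_S\E\big[F(\eta_t\cup\{p\})-F(\eta_t)\big]\,\nu(dp).
\end{equation}
We also use the multivariate Mecke formula \cite[Ch.~4]{last}. It states that, for measurable $G\ge0$,
\begin{equation}\label{eq:mecke}
\E\sum_{A\subset\eta_t,\ |A|=k}G(A,\eta_t)=\frac{t^k}{k!}\int\E\,G(A,\eta_t\cup A)\,\nu^k(dA),
\end{equation}
where the integral runs over the $k$ points of $A$.

Order the finite subsets of $S$ by size and then lexicographically, and denote this order by $\prec$. For a point $p$ and a finite set $A$, put
\[
\mathcal G_{p,A}=\mathcal H\cup\{A':A'\prec A,\ A'\cup\{p\}\in\mathcal H\},\qquad
\mathcal H_{p,A}=\{H\setminus A:H\in\mathcal G_{p,A}\}.
\]
Both families are measurable, and their members have at most $K$ points. A finite set $\eta$ avoids $\mathcal H_{p,A}$ if and only if $\eta\cup A$ avoids $\mathcal G_{p,A}$.

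Suppose that $\eta$ avoids $\mathcal H$ and that $p\notin\eta$. Then $\eta\cup\{p\}$ fails to avoid $\mathcal H$ exactly when $A\cup\{p\}\in\mathcal H$ for some $A\subset\eta$. Any such $A$ has at most $K-1$ points. Selecting the first one in the order $\prec$ gives the identity
\[
\mathbb I\{\eta\text{ avoids }\mathcal H\}-\mathbb I\{\eta\cup\{p\}\text{ avoids }\mathcal H\}
=\sum_{A\subset\eta,\ A\cup\{p\}\in\mathcal H}\mathbb I\{\eta\text{ avoids }\mathcal G_{p,A}\}.
\]
The identity also holds when $\eta$ does not avoid $\mathcal H$, since both sides then vanish. We insert it into \eqref{eq:russo} and apply \eqref{eq:mecke} to obtain
\[
-t^{1-K}\dot\phi_{\mathcal H}(t)=\sum_{k=0}^{K-1}\frac{t^{k+1-K}}{k!}\iint\mathbb I\{A\cup\{p\}\in\mathcal H\}\,\phi_{\mathcal H_{p,A}}(t)\,\nu^k(dA)\,\nu(dp).
\]
The exponents $k+1-K$ are nonpositive, so these powers of $t$ lie in $\CM_K$. Lemma~\ref{lem:boot} now applies to the family of all functions $\phi_{\mathcal H}$ with $\mathcal H$ as in the statement.
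\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By convexity, it suffices to show that $x_i^{[K]}\in\W_K$ for each $i$.

For the mean-field model we use induction on $K$, applying Lemma~\ref{lem:node} with $\ell=(Bx^{[K-1]})_i$ and $\xi=x_i^{[K]}$. We have $\dot\xi(0)=f_i(x^0)\ge0$. If $K=1$, then $\ell$ is constant and $\chi=0$. If $K\ge2$, then $\chi=t^{2-K}\dot\ell$ lies in $\CM_{K-1}\subset\CM_K$, by the induction hypothesis, (P3), and (P2).

For the Markov SI model, condition on $X(0)$ and divide all contact times in $(0,t]$ by $t$. The contacts then form a Poisson process on one copy of $(0,1]$ for each edge, and we place these copies end to end to form $S$. The intensity is $t\nu$, where $\nu$ has density $\beta_{ij}$ on the copy for $j\to i$. Let $\mathcal H$ consist of the sets of contacts that form a route of length at most $K$ to $i$. It includes the empty set if $i$ is initially infected. Rescaling preserves the order of the contacts, so $\mathcal H$ does not depend on $t$. The conditional probability of such a route is $1-\phi_{\mathcal H}(t)$, which lies in $\W_K$ by Lemma~\ref{lem:poisson} and (P3). We then average over $X(0)$.

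The last assertion of the theorem follows from Lemma~\ref{lem:trunc}.
\end{proof}

The converse holds even for homogeneous spread on unweighted directed graphs.

\begin{prop}\label{prop:real}
Let $g\in\W_K$ and $\epsilon>0$. There is a network of depth at most $K$, with a common rate $\beta$ on all edges, no healing, weights $c_i=1/n$, and a deterministic initial state in $\{0,1\}^n$, whose mean-field and Markov curves both satisfy $\sup_{t>0}|y(t)-g(t)|\le\epsilon$. If $K\ge2$ and $g(0+)=0$, one initially infected node suffices.
\end{prop}

\begin{proof}
For $0<w,w'<\infty$ and all $t$, we have $|e^{-wt^K}-e^{-w't^K}|\le|\log(w/w')|$. Discretizing $\mu$ therefore shows that $g$ is uniformly within $\epsilon/3$ of an average $\frac1N\sum_{l=1}^N(1-e^{-w_lt^K})$ with $w_l\in[0,\infty]$. If $g(0+)=0$, all $w_l$ can be taken finite.

Introduce one \textit{household} node for each $l$. If $w_l=\infty$, the household is isolated and initially infected. Otherwise it is initially healthy, and we put $M_l=\lfloor w_lK!/\beta^K\rfloor$. Take $\max_lM_l$ disjoint directed paths, each consisting of a source followed by $K-1$ healthy nodes. Join the last nodes of $M_l$ of these paths to household $l$. For $K\ge2$, the sources can be merged into one node.

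In both models, the healthy fraction or probability for household $l$ at time $t$ is $(1-F_K(\beta t))^{M_l}$. In the Markov model, $F_K$ is the distribution function of a sum of $K$ independent unit exponential variables. In the mean-field model, $F_0=1$ and $F_j(u)=1-\exp(-\int_0^uF_{j-1})$. In both cases $F_K(u)\sim u^K/K!$ as $u\to0$. Hence
\[
(1-F_K(\beta t))^{M_l}\to e^{-w_lt^K}\qquad\text{as }\beta\to0 .
\]
For $w_l=0$ there is equality. For $0<w_l<\infty$ the convergence is uniform in $t$, because these functions are monotone with values in $[0,1]$ and the limit decreases continuously from $1$ to $0$. Choose $\beta$ so that each error is at most $\epsilon/3$.

Finally, make equally many copies of each household, so that the paths contain a fraction at most $\epsilon/3$ of all nodes. Households have no outgoing edges, so this does not change the curve of any node.
\end{proof}

Theorem~\ref{thm:main} and Proposition~\ref{prop:real} combine to give the characterization.

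\begin{theorem}\label{thm:iff}
For a function $g$ on $(0,\infty)$ and $K\ge1$, the following are equivalent.
\begin{enumerate}
\item[(a)] $g\in\W_K$.
\item[(b)] $g$ is a uniform limit of mean-field curves, under Assumption~\ref{as:grow}, on networks of depth at most $K$.
\item[(c)] $g$ is a uniform limit of Markov SI curves on networks of depth at most $K$.
\item[(d)] $g$ is a pointwise limit of $K$-generation curves of the models in (b) or (c) on arbitrary networks.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:real}, (a) implies (b) and (c). By Lemma~\ref{lem:trunc}, each of these implies (d). By Theorem~\ref{thm:main} and the compactness of $\W_K$, (d) implies (a).
\end{proof}

\begin{corollary}\label{cor:dense}
The inclusions $\W_1\subset\W_2\subset\cdots$ are strict. Every continuous nondecreasing function $g:[0,T]\to[0,1]$ is a uniform limit on $(0,T]$ of epidemic curves of either model, when depth and rates are unrestricted.
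\end{corollary}

\begin{proof}
The inclusions follow from (P2) and (P3). The function $1-e^{-t^{K+1}}$ is not in $\W_K$, because its quotient by $t^K$ increases near $0$.

Extend $g$ by the value $g(T)$ after time $T$, and let $\Theta\in[0,\infty]$ have distribution function $g$. Let $Z$ be an independent unit exponential variable. The distribution function of $\Theta Z^{1/K}$ is
\[
\E\big[1-e^{-(t/\Theta)^K}\big]=\E\,g\big(tZ^{-1/K}\big).
\]
The left side lies in $\W_K$, and the right side tends to $g$ uniformly on $(0,T]$ as $K\to\infty$. Now apply Proposition~\ref{prop:real}.
\end{proof}

\subsection{Networks with Bounded Rates}

A network with cycles has infinite depth, but only a limited number of generations matter by time $T$. The next result identifies that number, uniformly in the size and structure of the network.

\begin{theorem}\label{thm:rate}
Let $\kappa,\lambda,T>0$ and $K=\lceil\kappa\lambda T\rceil$.
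\begin{enumerate}
\item[(i)] If $\kappa>e$, then every curve of the mean-field model under Assumption~\ref{as:grow}, and every curve of the Markov SI model, satisfies $\dist_T(y,\W_K)\le(e/\kappa)^{\kappa\lambda T}$.
\item[(ii)] If $\kappa<e$, there is $\epsilon>0$ such that, for all sufficiently large $T$, some mean-field model with $\lambda=1$ and no healing has $\dist_T(y,\W_K)\ge\epsilon$.
\end{enumerate}
\end{theorem}

The constant $e$ is familiar from the first-birth problem for branching processes \cite{kingman}. The proof of (ii) uses the classical upper and lower solutions for traveling epidemic fronts \cite{diekmann}.

\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:trunc}, the distance is at most
\[
\frac{(\lambda T)^{K+1}}{(K+1)!}\le\Big(\frac{e\lambda T}{K+1}\Big)^{K+1},
\]
which gives (i).

For (ii), choose $\gamma$ with $\max(\kappa,1)<\gamma<e$ and put $\tau=(\log\gamma)/\gamma$, so that $e^{\gamma\tau}=\gamma$. The function $u\mapsto u-e^{u\tau}$ vanishes at $\gamma$ and has derivative $1-\log\gamma>0$ there. Hence there is $\gamma'\in(\gamma,2\gamma)$ with $b:=\gamma'-e^{\gamma'\tau}>0$. Put $C=\max(1,\gamma/b)$ and
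\[
U(s)=e^{\gamma s},\qquad V(s)=e^{\gamma s}-Ce^{\gamma's}.
\]
Then $V\le\min(1,U)$, $U'(s)=U(s+\tau)$, and $V'(s)\le V(s+\tau)-\gamma e^{\gamma's}$.

Take the path $d\to d-1\to\dots\to0$ with unit rates, where $d=\lceil T/\tau\rceil$. Let $x_j^0=\min(1,U(j\tau-T))$, and let $y=x_0$. We claim that
\begin{equation}\label{eq:front}
V(s)\le x_j(t)\le U(s),\qquad\text{where }s=t-T+j\tau .
\end{equation}
This holds for $j=d$, since $x_d\equiv1$ and $s\ge0$. It also holds at $t=0$ for every $j$. Suppose that it holds for $j+1$. Then $\dot x_j\le x_{j+1}\le U'(s)$, which gives the upper bound for $j$. It follows that $x_jx_{j+1}\le\min(1,\gamma e^{2\gamma s})\le\gamma e^{\gamma's}$. Therefore $\dot x_j=x_{j+1}-x_jx_{j+1}\ge V'(s)$, which gives the lower bound.

Since $\kappa<\gamma$, we can fix $s<0$, independently of $T$, such that $V(s)>e^\kappa U(s-1)$. For large $T$, every $g\in\W_K$ satisfies
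\[
g(T+s)\le\rho_T\,g(T+s-1),\qquad\rho_T=\Big(\frac{T+s}{T+s-1}\Big)^K .
\]
Together with \eqref{eq:front} for $j=0$, this yields
\[
\dist_T(y,\W_K)\ge\frac{V(s)-\rho_TU(s-1)}{1+\rho_T}.
\]
As $T\to\infty$ we have $\rho_T\to e^\kappa$, so the right side has a positive limit.
\end{proof}

\subsection{The Discrete-Time Model}

The representation transfers to \eqref{eq:euler} with a discretization error that does not depend on $n$ and grows only linearly in $K$ and in time. Let $\Lambda=\max_i(\delta_i+\sum_j\beta_{ij})$ and $y^k=\sum_ic_ix_i^k$. Our step-size condition is stronger than the one in \cite{pare}.

\begin{prop}\label{prop:euler}
Suppose that Assumption~\ref{as:grow} holds and that $0<h\Lambda\le1/2$. Let $y^{[K]}\in\W_K$ be the $K$-generation curve of \eqref{eq:mf}. Then, for all $k\ge1$ and $t=kh$,
\[
-h\lambda K\le y^k-y^{[K]}(t)\le h\lambda\Lambda t+\frac{(\lambda t)^{K+1}}{(K+1)!}.
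\]
The last term can be omitted if the depth is at most $K$.
\end{prop}

\begin{proof}
The map $\Phi(x)=x+hf(x)$ sends $[0,1]^n$ into itself and has nonnegative partial derivatives there. Since $x^1\ge x^0$, the sequence $x^k$ is nondecreasing, so $f(x^k)\ge0$. We show that
\begin{equation}\label{eq:sand}
x^{[K]}\big((k-K)_+h\big)\le x^k\le x(\theta kh),\qquad\theta=1+h\Lambda .
\end{equation}

Because $\dot x\ge0$, differentiating \eqref{eq:mf} gives $\ddot x\ge-\Lambda\dot x$. Since $e^{-a(1+a)}\le1-a$ for $0\le a\le1/2$, we obtain
\[
x(u+\theta h)\ge x(u)+\frac{1-e^{-\Lambda\theta h}}{\Lambda}\,\dot x(u)\ge\Phi(x(u)).
\]
The upper bound in \eqref{eq:sand} follows by induction on $k$.

The lower bound is clear if $K=0$ or $k\le K$. Let $k\ge K\ge1$, and suppose that it holds for $(K,k)$ and $(K-1,k)$. Put $t_0=(k-K)h$ and $\ell=(Bx^k)_i$. By Theorem~\ref{thm:main}, $x^{[K-1]}$ is nondecreasing, so $(Bx^{[K-1]})_i\le\ell$ on $[t_0,t_0+h]$. On this interval $x_i^{[K]}$ is therefore a subsolution of $\dot\xi=(1-\xi)\ell-\delta_i\xi$. The linear function $x_i^k+(u-t_0)f_i(x^k)$ of $u$ is a supersolution, because it is at least $x_i^k$. Comparing the two at $t_0+h$ gives the lower bound for $(K,k+1)$.

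All coordinates of $\dot x$ and $\dot x^{[K]}$ lie in $[0,\lambda]$. The proposition now follows from \eqref{eq:sand} and Lemma~\ref{lem:trunc}.
\end{proof}

\subsection{The Markov Model with Healing}

Theorem~\ref{thm:main} allows healing in the mean-field model but not in the Markov model. This restriction cannot be removed.

\begin{prop}\label{prop:sis}
There are Markov models with healing, of depth three and started from a single source, whose curves $y_M$ satisfy $y_M(t)\to1-e^{-\min(t,1)}$ for every $t>0$. Consequently, $\liminf_{M\to\infty}\dist_2(y_M,\W_K)>0$ for every $K$.
\end{prop}

\begin{proof}
The source infects a hub at rate $1$. The hub infects each of $M$ relays at rate $M^2$, and each relay infects a target at rate $M^2$. The hub and the target heal at rate $M$, and the relays heal at rate $\log M$. All the weight is on the target.

Fix $t>0$ and $\zeta\in(0,1)$, and extend the Poisson processes to negative times. The following events have probability tending to $1$.
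\begin{enumerate}
\item[(a)] Every subinterval of $[0,t]$ of length $\zeta$ contains a healing mark of the hub and one of the target.
\item[(b)] Every relay has a mark in $[t-1-2\zeta,\,t-\zeta]$. This fails with probability at most $M\cdot M^{-1-\zeta}$.
\item[(c)] Some relay has no mark in $[t-1+\zeta,\,t]$. This fails with probability $(1-M^{-1+\zeta})^M$.
\end{enumerate}

Under (a) and (b), a route that infects the target at time $t$ must enter the target after $t-\zeta$, the relay after $t-1-2\zeta$, and the hub after $t-1-3\zeta$. Hence $\limsup y_M(t)\le1-e^{-\min(t,1+3\zeta)}$.

Conversely, suppose that (c) holds and that the source contacts the hub between times $(t-1+\zeta)_+$ and $t$. Take the first such contact, at time $u$, and the first relay as in (c). With probability $M/(M+1)$, the next contact from the hub to this relay comes before the next mark of the hub. With the same probability, the last contact before $t$ from this relay to the target comes after the last mark of the target before $t$. The times of these two contacts converge in probability to $u$ and to $t$. Thus they complete a route free of marks with probability tending to $1$, and $\liminf y_M(t)\ge1-e^{-\min(t,1-\zeta)}$. Letting $\zeta\to0$ gives the limit.

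The limit is not analytic at $t=1$. The last claim follows because $\W_K$ is compact and consists of analytic functions.
\end{proof}

\section{Learning the Transmission Depth}\label{sec:id}

In this section, the network, its size, the rates, the initial state, and the weights are all unknown. We are given only values $\hat y_1,\dots,\hat y_m$ of the curve at times $0<t_1<\dots<t_m$. Define
\begin{equation}\label{eq:dK}
d_K=\max_{\|a\|_1\le1}\Big[\sum_{l=1}^ma_l\hat y_l-\max_{0\le q\le1}\sum_{l=1}^ma_l\big(1-q^{\,t_l^K}\big)\Big].
\end{equation}
This is a concave maximization in $m$ variables that involves only the data. In the Markov SI model, the \textit{generation} of an infected node is the number of transmissions by which the infection actually reached it.

\begin{theorem}\label{thm:test}
Consider the mean-field model under Assumption~\ref{as:grow}, or the Markov SI model.
\begin{enumerate}
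\item[(i)] The infimum of $\max_l|y(t_l)-\hat y_l|$ over all networks of depth at most $K$, all weights, and all admissible initial states equals $d_K$.
\item[(ii)] If a network of any depth fits the data with error at most $\epsilon$, then
\[
d_K-\epsilon\le\max_l\big(y(t_l)-y^{[K]}(t_l)\big)\le\frac{(\lambda t_m)^{K+1}}{(K+1)!}.
\]
In the Markov SI model, the expected total weight of the nodes infected by time $t_m$ in generations beyond the $K$th is at least $d_K-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $Q=\{(g(t_1),\dots,g(t_m)):g\in\W_K\}$ is compact and convex. Substituting $q=e^{-w}$ in \eqref{eq:W} shows that the inner maximum in \eqref{eq:dK} equals $\max_{v\in Q}a^\top v$. By the minimax theorem,
\[
d_K=\max_{\|a\|_1\le1}\min_{v\in Q}a^\top(\hat y-v)=\min_{v\in Q}\|\hat y-v\|_\infty .
\]
Part (i) now follows from Theorem~\ref{thm:iff}.

For (ii), Theorem~\ref{thm:main} gives $\max_l|\hat y_l-y^{[K]}(t_l)|\ge d_K$. The displayed bounds follow from the triangle inequality and Lemma~\ref{lem:trunc}. Finally, a node that is infected by time $t_l$, and has no route of length at most $K$ by that time, has generation greater than $K$.
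\end{proof}

Thus $d_K=0$ is necessary and sufficient for networks of depth at most $K$ to fit the data arbitrarily well. The least such $K$ is a lower bound on the depth. The data give no upper bound, since edges with very small rates increase the depth and barely change the curve. Some consequences can be checked by hand.

\begin{corollary}\label{cor:ineq}
Let $y\in\W_K$.
\begin{enumerate}
\item[(i)] The function $\dot y(t)/t^{K-1}$ is nonincreasing, and $t\dot y(t)\le K/e$.
\item[(ii)] If $t'\ge t$, then $1-y(t')\ge(1-y(t))^{(t'/t)^K}$.
\item[(iii)] If $y$ is not constant and $\Theta$ has density proportional to $\dot y$, then $\Var(\log\Theta)\ge\pi^2/(6K^2)$.
\end{enumerate}
The three bounds are attained by $y(t)=1-e^{-t^K}$.
\end{corollary}

\begin{proof}
Part (i) follows from (P3) and $ue^{-u}\le1/e$. Part (ii) is Jensen's inequality. For (iii), $\Theta$ has the law of $(Z/W)^{1/K}$. Here $Z$ is a unit exponential variable, and $W$ is independent of $Z$ with law $\mu$ conditioned on $(0,\infty)$. Since $\Var(\log Z)=\pi^2/6$, the bound follows.
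\end{proof}

\begin{remark}\label{rem:norm}
Removing the mass at $w=0$ shows that $y/y(\infty)\in\W_K$ whenever $y\in\W_K$ is nonzero. The corollary can therefore be applied without knowing the population size. For example, if a curve rises from $10\%$ to $90\%$ of its final size between times $t$ and $2t$, then (ii) gives $2^K\ge\log(0.1)/\log(0.9)>21$, so $K\ge5$. Any time after the onset may also serve as the origin, because the hypotheses of Theorem~\ref{thm:main} persist when the process is restarted.
\end{remark}

For the Markov model, $y$ is an expectation, whereas one observes $Y(t)=\sum_ic_iX_i(t)$. The two are close if no initially healthy node lies upstream of a large part of the population.

\begin{prop}\label{prop:var}
Consider the Markov SI model with a deterministic initial state on a network of depth at most $K$. Suppose that the nodes reachable from any one initially healthy node, including that node, have total weight at most $\Delta$. Then $\Var Y(t)\le\Delta K/e$ for all $t>0$.
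\end{prop}

\begin{proof}
Rescale time as in the proof of Theorem~\ref{thm:main}, so that $Y(t)=F(\eta_t)$ with $F$ independent of $t$. Adding one contact $p$ changes $F$ by an amount $D_pF\in[0,\Delta]$. The Poincar\'e inequality for Poisson processes \cite[Ch.~18]{last} states that $\Var F(\eta_t)\le t\int\E(D_pF)^2\,\nu(dp)$. By \eqref{eq:russo}, the right side is at most $\Delta\,t\dot y(t)$. Now use Corollary~\ref{cor:ineq}(i).
\end{proof}

\section{Validation: Common-Source and Adoption Data}\label{sec:val}

We now return to the two kinds of data in \cite{pare}, without reanalyzing either dataset. A constantly contaminated pump among healthy households satisfies Assumption~\ref{as:grow}, and so does irreversible enrollment in a program. The cholera simulations in \cite{pare} round the counts for each household and let the pump level fall from $1$ to $19/20$, so our theorems do not apply verbatim to those plots. They do show what this type of comparison can establish.

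First, a fit becomes evidence only when the class of networks is restricted. By Corollary~\ref{cor:dense}, any cumulative record can be approximated if the network may be chosen freely. A bound on the depth or on the rates gives a hypothesis that data can reject, and Theorem~\ref{thm:test} supplies the test.

Second, the curve cannot distinguish mean-field SIS spread from mean-field or Markov SI spread of the same depth, by Theorem~\ref{thm:iff}. This helps explain why an SIS model can fit cumulative deaths, for which healing has no meaning. Separate curves for several regions add no joint restriction if the regions may contain arbitrarily many nodes, since Proposition~\ref{prop:real} can be applied to each region.

Third, the hypothesis of direct infection from a constant source has an exact signature. It corresponds to $K=1$, so the rate of new cases must be completely monotone and, in particular, can never rise. A rise shows that there is more than one stage, but it does not identify the stage. In the Markov SI model, an exponential delay from infection to death is one more node on the route and counts as a generation. Such delays must be included in $K$ before a positive $d_K$ is read as person-to-person spread, and a source whose strength varies in time must be excluded on other grounds.

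\section{Conclusion}\label{sec:con}

We have characterized the epidemic curves of networks of depth at most $K$, up to limits, for the mean-field SIS model under Assumption~\ref{as:grow} and for the Markov SI model. They are the mixtures of Weibull curves of shape $K$. For arbitrary networks with bounded rates, we have shown that the same form holds approximately with $K$ slightly above $e\lambda T$, and that this constant is optimal for the mean-field model. We have also derived the best fit that networks of a given depth can achieve, and a lower bound on later-generation infection that needs no information about the network.

Several questions remain open. Theorem~\ref{thm:rate} gives only a necessary condition for networks with bounded rates, and we do not know their exact set of curves. Our realization uses directed graphs, and symmetric networks may satisfy further restrictions. Outbreaks that rise and then fall are not covered. Finally, Proposition~\ref{prop:sis} shows that the Markov model with healing needs a larger class of functions, which we have not identified.

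\end{document}
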